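# The Value of Silence: Limits of Gating for Correlated Gaussian Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A gated sensor network saves energy by letting each device decide, from its own data, whether to transmit. We determine how much this can save over a schedule that ignores the data, when the features are jointly Gaussian with arbitrary covariance. Suppose $K$ devices with ReLU gates make $B$ transmissions on average. Then some data-independent schedule with $O(B\log(eK/B))$ expected transmissions has no larger mean squared error, for all linear targets at once and against every fusion rule. The constant is absolute and the logarithm is necessary. The same tight order holds for classification with a fixed number of classes and a fixed error tolerance. Even if the fusion center may reset the thresholds any number of times and pays nothing for silence, the saving is polylogarithmic. As a consequence, the optimal budget of a gated network is hard to approximate on Gaussian data.

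## 1 INTRODUCTION

Battery-powered sensors spend much of their energy on radio transmissions, and much of what they send is redundant. Zhu, Acar, Nan, Jain and Saligrama (2019) proposed to give each device a learned ReLU gate, so that it transmits only on some instances. Their main comparison is with the best fixed subset of devices. They find experimentally that gating uses fewer transmissions, and they attribute the gain to adaptivity. Their analysis assumes independent Gaussian features and has no budget, so it does not say how large this gain can be.

The question is most interesting for strongly correlated devices. The fusion center learns both from the values it receives and from the silence of the other devices. Many nearly dependent threshold constraints might together say far more than a few measurements do. Counting bits does not exclude this. The set of active devices carries up to $B\log(eK/B)$ nats, which would let a central encoder describe the target to exponential precision.

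We show that Gaussian correlations cannot be exploited in this way.

* **Estimation.** Every ReLU gated network is dominated by a data-independent schedule that uses $O(\log(eK/B))$ times as many transmissions (Theorem 4.1). The bound does not depend on the covariance, the noise level, the feature dimension or the accuracy. Independent features attain it.
* **Classification.** A fixed set of devices can simulate the output of the network at the same logarithmic overhead (Theorem 4.2).
* **Feedback.** With any number of rounds of adaptive thresholds, the overhead is $O(\log^4 n)$, where $n$ is the number of gate directions (Theorem 4.3). For scalar sensors, $n\le 2K$.

The proofs let devices transmit slightly early, at random. This only helps the fusion center, and it replaces the hard walls of the posterior by smooth ones. The curvature of each wall lies in the subspace observed by one device, so it can be traded for a small probability of reading that device. With feedback, early transmission can trigger a large crowd of nearly identical devices. We prevent this by moving the walls continuously toward the posterior mean and bounding the number of triggers by an entropy argument.

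## 2 RELATED WORK

Censoring was introduced by Rago et al. (1996) and developed by Appadwedula et al. (2008). Under conditional independence they show that the optimal no-send region is an interval of likelihood ratios. Without independence, optimal decentralized rules are NP-hard to find (Tsitsiklis and Athans, 1985), and they can be complicated even for two Gaussian sensors (Willett et al., 2000).

The closest quantitative results assume independent noise or very few sensors. Msechu and Giannakis (2012) derive Cramér–Rao bounds for censored measurements with independent noise. Barnes et al. (2020) bound the Fisher information of quantized independent samples. Both add up contributions from conditionally independent devices, which is not possible for a general covariance. Vasconcelos and Mitra (2018) study data-driven scheduling of two Gaussian sources, and Blum and Sadler (2008) save transmissions by ordering them. The tail effect behind our lower bound is known, and is used for example by Hadar and Shayevitz (2018). We know of no earlier covariance-free bound on the advantage of gating over sensor selection.

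If every query is paid for, the posterior stays Gaussian and adaptivity gives essentially nothing (Traub et al., 1988). Our results extend that principle to queries that are free when the answer is silence. The posterior is then a Gaussian restricted to a polytope. We cannot simply approximate the polytope by a few halfspaces, since this fails for cubes (see Nadimpalli, 2026).

We use several known tools. Randomized triggers were used to obtain tractable posteriors by Han et al. (2015). Our smoothing uses the sup-convolution of Lasry and Lions (1986), and our boundary estimate is in the spirit of Nazarov (2003). The dilation identity in Appendix D is related to the convex influences of De et al. (2022). We turn weights into subsets by Maurey's sampling method (Pisier, 1981) and by determinantal sampling (Dereziński et al., 2020).

## 3 PROBLEM FORMULATION

Let $Z\sim N(0,I_m)$. Device $k\in[K]$ observes $X_k=\Pi_kZ$, where $\Pi_k$ is the orthogonal projection onto a subspace $V_k$. A target is a linear function $Y=y\cdot Z$, or a vector of such functions. Every jointly Gaussian family of features and targets has this form after centering and a change of coordinates at each device. The subspaces are arbitrary and may overlap.

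For $T\subseteq[K]$, let $\Pi_T$ project onto $V_T=\sum_{k\in T}V_k$. We also write $\Pi_W$ for the projection onto any subspace $W$. Logarithms are natural, and $C$ denotes an absolute constant.

A *gate* is a Borel set $A_k\subseteq V_k$. Device $k$ transmits when $X_k\in A_k$, which has probability $p_k$. The network has *budget* $B\in(0,K]$ if $\sum_kp_k\le B$. Its *transcript* is $\mathcal O=(S,X_S)$, where $S$ is the set of transmitting devices. Put
$$\mathcal E=\mathbb E\,\mathrm{Cov}(Z\mid\mathcal O).$$
Whatever compression and fusion functions are used, the mean squared error for $y\cdot Z$ is at least $y^\top\mathcal Ey$.

**Schedules:** A *schedule* is a random set $T\subseteq[K]$, independent of $Z$, whose devices transmit. It *dominates* the network if
$$\mathbb E\,[I-\Pi_T]\preceq\mathcal E .$$
Since $\mathrm{Cov}(Z\mid X_T)=I-\Pi_T$, a dominating schedule with linear fusion is at least as accurate for every target.

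### 3.1 Model Parameterization

A *$J$-threshold gate* is a union of at most $J$ open halfspaces. Gates that are always on or always off are also allowed. The ReLU gates of Zhu et al. (2019) have $J=1$, two-sided censoring has $J=2$, and their vector-valued gates have general $J$. A gate is *convex* if its no-send region $V_k\setminus A_k$ is closed and convex.

A gate has *complexity* $\rho$ if it is a $J$-threshold gate with $\log J\le\rho$, or a convex gate with $\dim V_k\le\rho$. ReLU gates have complexity $0$ in every dimension. We write
$$L=\rho+\log(eK/B).$$

**Feedback:** A *threshold protocol* runs for an arbitrary bounded number of steps. In each step the center chooses, as a measurable function of the history, a device $k$, a unit vector $a\in V_k$ and a threshold $b$. If $a\cdot Z>b$, the device transmits $X_k$ at unit cost. Otherwise it is silent at no cost.

The budget bounds the expected cost. The protocol has *width* $n$ if each of its branches uses at most $n$ distinct pairs $(k,a)$. Thresholds may change freely, so $n\le2K$ for scalar sensors and $n\le JK$ for $J$ fixed directions per device. The transcript is the whole history, and domination is defined as before. Lowering a common threshold in small steps shows that this model includes polling for the largest readings.

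### 3.2 The Gain with Independent Features

We first record what gating achieves without correlation.

**Lemma 3.1.** *Consider scalar sensors with ReLU gates.*

*(i) There are networks of budget $B$, and a target, such that any equally accurate schedule has $\mathbb E|T|\ge(2-o(1))B\log(K/B)$ as $K/B\to\infty$.*

*(ii) For large $K$ there is a two-class Gaussian problem in which budget $5$ gives error below $1/10$, while any fixed set with error at most $1/5$ has $\Omega(\log K)$ devices.*

*Proof.* (i) Take independent standard $X_k$ and $Y=K^{-1/2}\sum_kX_k$. Transmit when $X_k>b$, where $\mathbb P(X_k>b)=B/K$. The network explains variance at least $\mathbb E[X_1^2;X_1>b]\ge b^2B/K$. A schedule explains $\mathbb E|T|/K$. Finally, $b^2=(2-o(1))\log(K/B)$.

(ii) Choose $b$ with $\mathbb P(N(0,1)>b)=3/K$. Under two equally likely classes, let the $X_k$ be independent $N(\pm1/b,1)$, and transmit when $X_k>b$. The number of transmissions tends to a Poisson variable with mean $3e$ or $3/e$. Testing whether it is at least $4$ has limiting error below $0.04$, and the budget tends to $3\cosh1<5$. A fixed set has error $\mathbb P(N(0,1)>\sqrt{|T|}/b)$, and $b^2\sim2\log K$. ∎

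## 4 ANALYSIS

Our first theorem shows that no covariance improves on the order of this gain. Proofs of the three theorems are in the Appendix.

**Theorem 4.1.** *(a) For arbitrary gates and any $\kappa\ge1$, there is a dominating schedule with*
$$\mathbb P(k\in T)\le63\,\kappa^2\;\mathbb E\,e^{-\kappa\,\mathrm{dist}(X_k,A_k)}\qquad\text{for all }k.$$

*(b) If the gates have complexity $\rho$, then for any $\delta\in(0,1]$ there is a dominating schedule with*
$$\mathbb P(k\in T)\le C\,(p_k+\delta)\big(\rho+\log(e/\delta)\big)\qquad\text{for all }k.$$
*In particular, a network of budget $B$ is dominated by a schedule with $\mathbb E|T|\le CBL$.*

**Remark:** Together with Lemma 3.1(i), this shows that the largest saving available to ReLU gates on Gaussian data is $\Theta(\log(eK/B))$. The same holds for all convex no-send regions in bounded dimension.

For classification, let the label $i\in[M]$ have any prior, and let $Z\sim N(\mu_i,I)$ given the label. This covers all Gaussian classes with a common covariance whose mean differences lie in its range. The budget is averaged over the prior.

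**Theorem 4.2.** *Consider gates of complexity $\rho$ and budget $B\ge1$, and let $\varepsilon\in(0,1/2)$. There is a fixed set $T$ with*
$$|T|\le C\,M^2\varepsilon^{-3}\log(M/\varepsilon)\;BL$$
*and a randomized function $\widetilde{\mathcal O}$ of $X_T$ such that $(i,\widetilde{\mathcal O})$ and $(i,\mathcal O)$ are within $\varepsilon$ in total variation. Hence, for every loss with values in $[0,1]$, the Bayes risk from $X_T$ exceeds that of the network by at most $\varepsilon$.*

**Remark:** The logarithm is necessary by Lemma 3.1(ii). A factor of order $M$ is also necessary. Give each of $M$ equally likely classes its own device, with a large mean under that class only. Gating is then nearly perfect with about one transmission, while a fixed set needs $\Omega(M)$ devices.

Feedback invalidates the proof of Theorem 4.1(b). A protocol can hold almost all devices just below their thresholds while very few of them transmit. The conclusion nevertheless survives.

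**Theorem 4.3.** *Every threshold protocol of budget $B$ and width $n$ is dominated by a schedule with*
$$\mathbb E|T|\le C\,(B+1)\log^4(en).$$

The bound is independent of the number of rounds, the covariance and the dimensions.

## 5 CONSEQUENCES

**Service life:** Suppose every device has a ReLU gate and transmits with probability at most $p$. Theorem 4.1(b) with $\delta=p$ gives a dominating schedule in which every device transmits with probability $O(p\log(e/p))$. The logarithmic limit therefore also applies to the most heavily used battery.

**Fixed subsets:** Fix a scalar or vector target, and let $R(T)$ be its mean squared error from $X_T$.

**Corollary 5.1.** *Suppose a network or protocol has error $R_0$. Let $t$ be the bound on $\mathbb E|T|$ in Theorem 4.1(b) or 4.3. For every $\varepsilon>0$, some fixed set satisfies $|T|\le(1+1/\varepsilon)t$ and $R(T)\le(1+\varepsilon)R_0$.*

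*Proof.* Under the dominating schedule,
$$\frac{R(T)}{(1+\varepsilon)R_0}+\frac{|T|}{(1+1/\varepsilon)t}$$
has mean at most $1$. Choose an outcome where it is at most $1$. If $R_0=0$, then $R(T)=0$ almost surely and the first term is omitted. ∎

**Hardness:** Gating might have been an easier optimization problem than subset selection. Corollary 5.1 shows that it inherits the hardness of sparse regression.

**Corollary 5.2.** *Assume $\mathrm{SAT}\notin\mathrm{BPTIME}(N^{\mathrm{polylog}\,N})$. For every $\alpha\in(0,1)$ there is $c>0$ such that no randomized quasi-polynomial algorithm can distinguish the following cases, given $B$, a Gaussian model with $K$ scalar sensors and a unit-variance target:*

1. *Some ReLU gated network of budget $B$ has zero error.*
2. *Every threshold protocol of budget $B\,2^{\log^{1-\alpha}K}$ has error greater than $K^{-c}$.*

*Proof.* Foster et al. (2015, Proposition 6 of the arXiv version) prove the following under the same assumption. There are $m=\mathrm{poly}(K)$, $B=B(K)\geq 1$ and $\sigma=2^{\Omega(\log^{1-\alpha/2}K)}$ such that no such algorithm distinguishes two kinds of Boolean $m\times K$ matrices $Q$. In the first, $Qx=\mathbf 1$ has a solution with at most $B$ nonzero entries. In the second, $|Qx-\mathbf 1|^2\le1$ forces at least $B\sigma$ nonzero entries.

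Let the features be $Q^\top Z$ and let $Y=\mathbf 1\cdot Z/\sqrt m$. In the first case, keep $B$ gates always on. In the second, suppose a protocol with the stated budget has error at most $1/(2m)$. Corollary 5.1 with $\varepsilon=1$ gives a set of size $O(B\,2^{\log^{1-\alpha}K}\log^4K)$ with error at most $1/m$. This size is below $B\sigma$ for large $K$, a contradiction. Choose $c$ with $K^{-c}\le1/(2m)$. ∎

## 6 CONCLUSION

On Gaussian data, threshold gating saves at most a logarithmic factor over a data-independent schedule, however redundant the devices are. Unlimited feedback raises this to at most a polylogarithmic factor. Larger savings must come from something outside the model, such as many classes, non-Gaussian features or irregular gates. Our constants are large, so the results describe scaling and do not constrain experiments with a handful of devices.

Three questions remain open. We do not know whether the exponent $4$ in Theorem 4.3 can be reduced to $1$, whether Theorem 4.1(b) extends to all measurable gates, or whether the dependence on $M$ in Theorem 4.2 can be made nearly linear.

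## APPENDIX

### A Standard Facts

**(F1)** Let $e^{-U}$ be a density on an affine subspace parallel to $H$, with mean $\bar z$. Suppose it is a Gaussian density times finitely many factors $g_+^3$, where $g$ is $C^2$ and $g,\nabla g,\nabla^2g$ are bounded on $\{g>0\}$. Then the density is $C^2$ and integration by parts has no boundary terms. As operators on $H$,
$$\mathbb E[(Z-\bar z)\nabla U^\top]=I,\qquad\mathbb E[\nabla U\nabla U^\top]=\mathbb E\nabla^2U .$$
Cauchy–Schwarz gives the Cramér–Rao inequality $\mathrm{Cov}(Z)\succeq(\mathbb E\nabla^2U)^{-1}$.

**(F2)** A density proportional to a standard Gaussian times a log-concave function has covariance $\preceq I$, and its marginals are log-concave (Brascamp and Lieb, 1976).

**(F3)** A nonnegative variable $s$ with a log-concave density satisfies $\mathrm{Var}(s)\le(\mathbb Es)^2$ (Karlin et al., 1961).

**(F4)** If $\xi$ has relative entropy $D$ with respect to a standard Gaussian, then $|\mathbb E\xi|^2\le2D$. In dimension one, also $\mathbb E\xi^2-1\le4D+1$. Both follow from the Donsker–Varadhan inequality, applied to linear functions and to $\xi^2/4$.

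### B Proof of Theorem 4.1

**Lemma B.1.** *For every gate $A_k$ and $\kappa\ge1$, there are functions $\chi_k:V_k\to[0,1]$, of the form allowed in (F1), and $\omega_k\ge0$ such that*

1. *$\chi_k=0$ on $A_k$, and $1-\chi_k\le9e^{-\kappa\,\mathrm{dist}(\cdot,A_k)}$;*
2. *$-\nabla^2\log\chi_k\preceq\omega_kI$ on $\{\chi_k>0\}$;*
3. *$\chi_k\omega_k\le6\kappa^2(1-\chi_k)$.*

*Proof.* If $A_k$ is empty, take $\chi_k=1$ and $\omega_k=0$. Otherwise let $s=\mathrm{dist}(\cdot,A_k)$ and
$$u_0(x)=\sup_{x'}\big[\kappa s(x')-\kappa^2|x-x'|^2/2\big].$$
Then $\kappa s\le u_0\le\kappa s+1/2$, the function $u_0$ is $\kappa$-Lipschitz, and $u_0+\kappa^2|x|^2/2$ is convex. Mollify $u_0$ at radius $1/(4\kappa)$ and subtract $3/4$. The result $u$ is smooth with bounded Hessian, and
$$\kappa s-1\le u\le\kappa s,\qquad|\nabla u|\le\kappa,\qquad\nabla^2u\succeq-\kappa^2I .$$

Set $\chi_k=(1-e^{-u})_+^3$. Property 1 follows from $u\le\kappa s$ and $1-\chi_k\le3e^{-u}$. Where $u>0$,
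$$-\nabla^2\log\chi_k=\frac{3e^{-u}}{(1-e^{-u})^2}\nabla u\nabla u^\top-\frac{3e^{-u}}{1-e^{-u}}\nabla^2u\;\preceq\;\frac{6\kappa^2e^{-u}}{(1-e^{-u})^2}\,I .$$
Let $\omega_k$ be the last coefficient where $u>0$, and $0$ elsewhere. Where $u>0$ we have $\chi_k\omega_k\le6\kappa^2e^{-u}\le6\kappa^2(1-\chi_k)$. ∎

**The softened network.** Given $Z$, let device $k$ be silent with probability $\chi_k(X_k)$, independently of the others. Let $S'$ be the set of transmitting devices and $\mathcal O'=(S',X_{S'})$. This determines $\mathcal O$, because $S=\{k\in S':X_k\in A_k\}$. Hence $\mathbb E\,\mathrm{Cov}(Z\mid\mathcal O')\preceq\mathcal E$.

Put $W=V_{S'}$ and $H=W^\perp$. Given $\mathcal O'$, the vector $Z$ lies on a known translate of $H$, with density proportional to
$$e^{-|z|^2/2}\prod_{k\notin S'}\chi_k(\Pi_kz).$$
For $k\notin S'$, let $\Omega_k=\mathbb E[\omega_k(X_k)\mid\mathcal O']$. Sums involving $\Omega_k$ run over $k\notin S'$. By (F1) and Property 2,
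$$\mathrm{Cov}(Z\mid\mathcal O')\succeq R:=\Big(I+\sum_k\Omega_k\Pi_H\Pi_k\Pi_H\Big)^{-1}\Pi_H. \tag{B.1}$$
For any $y$, the vector $v=Ry\in H$ satisfies
$$y-v-\sum_k\Omega_k\Pi_kv\in W,\qquad y\cdot v=|v|^2+\sum_k\Omega_k|\Pi_kv|^2. \tag{B.2}$$

**Proof of (a).** Form $T$ by adding each $k\notin S'$ to $S'$ independently with probability $\Omega_k/(1+\Omega_k)$. By (B.2), $y$ is congruent modulo $V_T$ to
$$v+\sum_k\big(\Omega_k-(1+\Omega_k)1_{k\in T}\big)\Pi_kv .$$
Given $\mathcal O'$, the coefficients are independent, with mean $0$ and variance $\Omega_k$. Therefore
$$\mathbb E[\mathrm{dist}(y,V_T)^2\mid\mathcal O']\le|v|^2+\sum_k\Omega_k|\Pi_kv|^2=y^\top Ry .$$
With (B.1), this gives $\mathbb E[I-\Pi_T]\preceq\mathcal E$. The inequality depends only on the law of $T$, so an independent copy of $T$ is a dominating schedule. Finally,
$$\mathbb P(k\in T)\le\mathbb E(1-\chi_k)+\mathbb E\,\chi_k\omega_k\le7\kappa^2\,\mathbb E(1-\chi_k),$$
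and Property 1 finishes the proof. ∎

**Lemma B.2.** *Let $\delta\in(0,1]$, $h=\sqrt{2\rho}+\sqrt{2\log(e/\delta)}$ and $\kappa=3h$. Suppose $Z\sim N(\mu,I)$, and let $A_k$ have complexity $\rho$ and transmission probability $p$. Then*
$$\mathbb E\,e^{-\kappa\,\mathrm{dist}(X_k,A_k)}\le2(p+\delta).$$

*Proof.* By translation assume $\mu=0$. Constant gates are immediate. First let $A_k$ be a finite union of halfspaces $\{a_j\cdot x>b_j\}$, with unit vectors $a_j\in V_k$. In either case of the definition of complexity, $\mathbb E\max_ja_j\cdot Z\le\sqrt{2\rho}$. Gaussian concentration then gives $\mathbb P(\max_ja_j\cdot Z>h)\le\delta$.

Let $\phi(z)=\max_j(a_j\cdot z-b_j)$, and let $j(z)$ be the smallest maximizing index. For $r>0$, the distance from $\Pi_kz$ to $A_k$ is less than $r$ exactly when $\phi(z)>-r$. Put
$$Q_j=\{z:\ \phi(z)>-r,\ j(z)=j,\ a_j\cdot z\le h\}.$$
Translation by $ra_j$ raises the $j$th affine function by $r$, and each of the others by at most $r$. It therefore maps $Q_j$ into $\{\phi>0,\ j(z)=j\}$. These images are disjoint, and the translation multiplies the Gaussian density on $Q_j$ by at least $e^{-rh-r^2/2}$. Hence
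$$\mathbb P\big(\mathrm{dist}(X_k,A_k)<r\big)\le\delta+p\,e^{rh+r^2/2}.$$
A convex gate is a countable union of open halfspaces, so the same bound holds for it by monotone convergence.

Integrate against $\kappa e^{-\kappa r}\,dr$, using this bound for $r\le h$ and the bound $1$ for $r>h$. The result is at most $\delta+2p+e^{-3h^2}\le2(p+\delta)$. ∎

Part (b) follows from (a), since $\kappa^2\le36(\rho+\log(e/\delta))$. Taking $\delta=B/K$ and summing over $k$ gives the last assertion. ∎

### C Proof of Theorem 4.2

Use the softened network with $\delta=B/K$ and $\kappa$ as in Lemma B.2. Applying Lemmas B.1 and B.2 in each class gives $\mathbb E|S'|\le36B$. Set
$$t=\lceil108B/\varepsilon\rceil,\qquad r=\lceil6\kappa^2(t+1)\rceil .$$
Then $\mathbb P(|S'|>t)\le\varepsilon/3$.

**Lemma C.1.** *Fix a set $T$, a value $x$ of $\Pi_TZ$, a mean $\mu$ and a vector $y\perp V_T$. Let $P_\theta$ be the law of $\mathcal O'$ given $\Pi_TZ=x$, when $Z\sim N(\mu+\theta y,I)$. Let $\Delta=\max_{|U|\le t+r}|\Pi_{T\cup U}\,y|$. Then*
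$$d_{\rm TV}(P_0,P_1)\le P_0(|S'|>t)+2\Delta .$$

*Proof.* Everything below is conditional on $\Pi_TZ=x$. Fix a transcript with $|S'|\le t$, and let $\ell(\theta)$ be its likelihood ratio with respect to $P_0$. Since $\ell(\theta)=\mathbb E_0[e^{\theta y\cdot(Z-\mu)-\theta^2|y|^2/2}\mid\mathcal O']$,
$$(\log\ell)''=-|y|^2+\mathrm{Var}_\theta(y\cdot Z\mid\mathcal O').$$
Equations (B.1) and (B.2) hold with $W=V_{T\cup S'}$ and with $\Omega_k$ computed at $\theta$. Put $v=Ry$, $u=y-v$ and $D=y\cdot u$. Then $(\log\ell)''\ge-D$, and (B.2) gives
$$u=u_0+\sum_k\Omega_k\Pi_kv\quad\text{for some }u_0\in W,\qquad D=|u|^2+\sum_k\Omega_k|\Pi_kv|^2 .$$

Let $\Omega=\sum_k\Omega_k$. Draw $k_1,\dots,k_r$ independently with probabilities $\Omega_k/\Omega$, and set
$$\hat u=u_0+\frac\Omega r\sum_{l=1}^r\Pi_{k_l}v .$$
If $\Omega=0$, set $\hat u=u_0$. Then $\mathbb E\hat u=u$ and $\mathbb E|\hat u|^2\le(1+\Omega/r)D$. Also $\hat u\in V_{T\cup U}$ for some $U$ with $|U|\le t+r$. Hence $D=\mathbb E[y\cdot\hat u]\le\Delta\,\mathbb E|\hat u|$, and so
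$$D\le(1+\Omega/r)\Delta^2. \tag{C.1}$$

Given $Z$, the devices act independently. Property 3 of Lemma B.1 therefore gives, for every $\theta$,
$$\mathbb E_\theta[\Omega;\,|S'|\le t]=\sum_k\mathbb E_\theta[\omega_k;\,k\notin S',\,|S'|\le t]\le6\kappa^2\sum_kP_\theta(k\in S',\,|S'|\le t+1)\le r. \tag{C.2}$$

Let $F$ be any $[0,1]$-valued function of the transcript, and put $G(\theta)=\mathbb E_\theta[F;\,|S'|\le t]$. Differentiate twice under the integral and use $\ell''\ge\ell\,(\log\ell)''$. By (C.1) and (C.2), $G''\ge-2\Delta^2$ on $\mathbb R$. Since $0\le G\le1$,
$$1\ge G(\theta+s)\ge sG'(\theta)-\Delta^2s^2\qquad\text{for all real }s.$$
Thus $|G'|\le2\Delta$. It follows that $\mathbb E_0F\le P_0(|S'|>t)+2\Delta+\mathbb E_1F$. ∎

**Choosing $T$.** Let $d_{ij}(T)=|\Pi_T(\mu_i-\mu_j)|$ and $\Lambda=8\log(3M/\varepsilon)$. Call a pair *far* if $d_{ij}(T)^2\ge\Lambda$. Start with $T=\emptyset$. While there are a pair that is not far and a set $U$ with $|U|\le t+r$ that raises its $d_{ij}^2$ by more than $(\varepsilon/6)^2$, add $U$ to $T$.

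Each pair is used at most $1+36\Lambda/\varepsilon^2$ times. Since $t+r\le CBL/\varepsilon$, the final set has the claimed size. For every pair that is not far at the end, the vector $y_{ij}=(I-\Pi_T)(\mu_j-\mu_i)$ has $\Delta\le\varepsilon/6$. This is because $|\Pi_{T\cup U}\,y_{ij}|^2=d_{ij}(T\cup U)^2-d_{ij}(T)^2$.

**The simulation.** Let $j$ be the class whose projected mean is nearest to $\Pi_TZ$. Under class $i$, the pair $(i,j)$ is far with probability at most $Me^{-\Lambda/8}=\varepsilon/3$. Draw a fresh standard Gaussian $Z'$, and run the softened network on
$$\Pi_TZ+(I-\Pi_T)(\mu_j+Z').$$
Given $i$ and $\Pi_TZ$, the true and simulated transcripts have the laws $P_0$ and $P_1$ of Lemma C.1, with $\mu=\mu_i$ and $y=y_{ij}$. After averaging, the total variation distance is at most
$$\varepsilon/3+\mathbb P(|S'|>t)+\varepsilon/3\le\varepsilon .$$
The transcript $\mathcal O$ is a function of $\mathcal O'$, which completes the proof. ∎

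### D Proof of Theorem 4.3

Suppose a history $\mathcal F$ determines a subspace $W$ and the value $\Pi_WZ$. With $H=W^\perp$, define the *variance deficit*
$$\tau=\dim H-\mathrm{tr}\,\mathrm{Cov}(Z\mid\mathcal F).$$

**Lemma D.1.** *Let a history consist of a bounded number of announcements, each selected as a function of the earlier ones and of one of three types:*

1. *a function of $Z$ with at most $n+1$ values;*
2. *a linear functional $a\cdot Z$;*
3. *a projection $\Pi_VZ$, made when the set of points consistent with the history is convex.*

*Let $W$ be spanned by the announced vectors and subspaces. Let $n_1,n_2$ be the expected numbers of announcements of the first two types. Then $\mathbb E\tau\le4n_1\log(n+1)+n_2$.*

*Proof.* At each stage, the posterior is a standard Gaussian on a translate of $H$, conditioned on a set. Let $D$ be its relative entropy with respect to that Gaussian. Initially $D=0$. An announcement of type 1 raises the expectation of $D$ by the conditional entropy of the announced value, which is at most $\log(n+1)$.

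An announcement of type 2 or 3 reveals a block $\xi$ of new orthonormal coordinates. Let $D_\xi$ be the relative entropy of its conditional law with respect to a standard Gaussian. By the chain rule, the announcement lowers the conditional expectation of $D$ by $D_\xi$. Thus
$$\mathbb E\Big[\sum_\xi D_\xi+D_{\rm final}\Big]\le n_1\log(n+1). \tag{D.1}$$

Let $\bar z$ be the final posterior mean. Since $\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(Z\mid\mathcal F)=m-\mathbb E|\bar z|^2$,
$$\mathbb E\tau=\mathbb E\big[|\bar z|^2-\dim W\big]=\mathbb E\sum_\xi\big(|\xi|^2-\dim\xi\big)+\mathbb E|\Pi_H\bar z|^2 .$$
By (F4), a summand of type 2 has conditional mean at most $4D_\xi+1$. For type 3, (F2) gives $\mathrm{Cov}(\xi)\preceq I$, so the conditional mean is at most $|\mathbb E\xi|^2\le2D_\xi$. Finally, $|\Pi_H\bar z|^2\le2D_{\rm final}$. Now apply (D.1). ∎

**Step 1: Softening the walls.** Run the protocol to its end. Let $W$ be the sum of the subspaces of the devices that transmitted, and put $H_*=W^\perp$. The posterior is a standard Gaussian on a translate of $H_*$, conditioned on at most $n$ constraints
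$$s_i(z)=b_i-a_i\cdot z\ge0 .$$
Here $a_i$ belongs to some device, and $b_i$ is the lowest threshold at which that device was silent for $a_i$. We will enlarge $W$. Call $i$ *live* while $a_i\notin W$. Almost surely, $s_i(Z)>0$ for all live $i$.

Let $d=\lceil\log n\rceil+3$ and define
$$\chi(x)=\big(1-(1-x)_+^d\big)_+^3,\qquad f=(\log\chi)',\qquad q=-(\log\chi)'' .$$
The function $\chi$ is the distribution function of a law on $[0,1]$. It is log-concave, and $f=q=0$ on $[1,\infty)$.

For $x>0$, put $u=(1-x)_+$. Differentiation gives $\chi f\le3du^{d-2}$ and $\chi q\le6d^2u^{d-2}$. Considering $u\ge1/e$ and $u<1/e$ separately gives $u^{d-2}\le8u^d+1/n$. Since $u^d\le1-\chi$,
$$\max\Big\{\frac{\chi f}{3d},\ \frac{\chi q}{6d^2}\Big\}\le8(1-\chi)+\frac1n. \tag{D.2}$$

Draw independent hidden margins $\zeta_i$ with distribution function $\chi$. Each live constraint has an increasing width $w_i(t)$, with $w_i(0)=w_0>0$. A live constraint *triggers* as soon as $s_i(Z)\le\zeta_iw_i(t)$. We then announce $i$, the time and $a_i\cdot Z$, and add $a_i$ to $W$. Ties are processed in index order, skipping constraints that have ceased to be live.

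Let $\mathcal F_t$ consist of the protocol's transcript and these announcements up to time $t$. The widths will be functions of this history. A constraint that is still live then contributes the likelihood factor $\chi(s_i(z)/w_i(t))$. The factor of any other constraint depends only on $\Pi_Wz$. So the posterior, on a translate of $H_t=W^\perp$, has density proportional to
$$e^{-|z|^2/2}\prod_{i\text{ live}}\chi\big(s_i(z)/w_i(t)\big). \tag{D.3}$$

Let $\beta_i(t)>0$ be the mean of $s_i$ under (D.3). The live widths evolve by
$$w_i'(t)=\beta_i(t).$$
Between triggers this is an autonomous differential equation with a $C^1$ right side.

Its solution exists for all time. Indeed, $\chi(x)$ is nondecreasing and $\chi(x)/x^3$ is nonincreasing. For a fixed interior point $z_0$, the ratio $\chi(s_i(z)/w)/\chi(s_i(z_0)/w)$ therefore lies between $1$ and $(s_i(z)/s_i(z_0))^3$ on the support, for every $w$. Hence $\beta_i$ is bounded uniformly in the widths.

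Write $x_i=s_i(Z)/w_i(t)$ and $\Sigma_t=\mathrm{Cov}(Z\mid\mathcal F_t)$, and let $\tau_t$ be the variance deficit. Let $N(t)\le n$ be the expected number of triggers up to time $t$. By dominated convergence we may choose $w_0$ so small that $N(0)\le1$.

**Step 2: The deficit.** We claim that
$$\mathbb E\tau_t\le5d\,(B+N(t)+2). \tag{D.4}$$
Revealing the margins can only increase $\mathbb E\tau_t$, so condition on them and apply Lemma D.1 as follows.

Split the protocol at its transmissions. From the start of a segment, the all-silent branch uses at most $n$ pairs $(k,a)$. Announce which pair transmits next, or that none does. If one does, announce $a\cdot Z$. These two announcements determine the step of the transmission: it is the first query of that pair in the segment with threshold below $a\cdot Z$. The consistent set is then an intersection of halfspaces and hyperplanes, so announcing $X_k$ is of type 3.

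For each trigger up to time $t$, announce its index and then $a_i\cdot Z$. Given the margins, these determine its time. Finally, announce that no further trigger occurs by time $t$. Averaged over the margins, $n_1\le B+N(t)+2$ and $n_2\le B+N(t)$. Since $\log(n+1)\le d$, this proves (D.4).

**Step 3: Constraints near their walls.** We claim that
$$\mathbb E\sum_{i\text{ live}}f(x_i)\le3d\,(8N(t)+1),\qquad\mathbb E\sum_{i\text{ live}}q(x_i)\le6d^2(8N(t)+1). \tag{D.5}$$
Fix $i$, $Z$ and all margins except $\zeta_i$. Run the same equations with the trigger of $i$ disabled. This run does not depend on $\zeta_i$, and the true run agrees with it until $i$ triggers.

If $i$ is not live at time $t$ in the disabled run, it is not live in the true run either. Otherwise, let $\tilde x_i$ be the value of $x_i$ at time $t$ in the disabled run. With probability $\chi(\tilde x_i)$, the true run has $i$ live and $x_i=\tilde x_i$. With probability $1-\chi(\tilde x_i)$, it has triggered $i$. Apply (D.2) at $\tilde x_i$, take expectations and sum over $i$ to get (D.5).

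**Step 4: Few triggers occur.** Given $Z$ and $\mathcal F_t$, a live constraint triggers at rate
$$-\frac{d}{dt}\log\chi(x_i)=\frac{\beta_i}{w_i}\,x_if(x_i)\le\frac{\beta_i}{w_i}f(x_i).$$

Write (D.3) as $e^{-U}$, with mean $\bar z$. Its gradient along $H_t$ is
$$\nabla U=\Pi_{H_t}\Big(z+\sum_{i\text{ live}}\frac{f(x_i)}{w_i}\,a_i\Big).$$
By (F1), $\mathbb E[(Z-\bar z)\cdot\nabla U\mid\mathcal F_t]=\dim H_t$. Also $a_i\cdot(Z-\bar z)=\beta_i-s_i(Z)$. Substituting gives
$$\sum_{i\text{ live}}\frac{\beta_i}{w_i}\,\mathbb E[f(x_i)\mid\mathcal F_t]=\tau_t+\sum_{i\text{ live}}\mathbb E[x_if(x_i)\mid\mathcal F_t].$$

By (D.4), (D.5) and $x_if(x_i)\le f(x_i)$, the expected total trigger rate is at most $29d\,(B+N(t)+1)$. Hence
$$N(t)\le1+29d\int_0^t\big(B+N(t')+1\big)\,dt' .$$
Stop at time $\eta=1/(29d)$. Gronwall's inequality gives
$$B+N(\eta)+1\le e\,(B+2). \tag{D.6}$$

**Step 5: From curvature to a subset.** For each $i$ live at time $\eta$, put
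$$\Omega_i=\frac{\mathbb E[q(x_i)\mid\mathcal F_\eta]}{w_i(\eta)^2},\qquad c_i=\sqrt{\Omega_i}\;\Pi_{H_\eta}a_i,\qquad A=\sum_ic_ic_i^\top .$$
By (F1), $\Sigma_\eta\succeq(I+A)^{-1}$ on $H_\eta$.

For a set $U$ of live indices, let $G(U)$ be the Gram determinant of $(c_i)_{i\in U}$, with $G(\emptyset)=1$. Expansion in principal minors gives $\det(I+\lambda A)=\sum_U\lambda^{|U|}G(U)$. Draw $U$ with probability $G(U)/\det(I+A)$. Differentiating at $\lambda=1$ shows that its expected size is
$$\varphi(A):=\mathrm{tr}\,A(I+A)^{-1}.$$
Now apply the same expansion with one more vector $y\in H_\eta$:
$$\sum_UG(U)\Big(1+\mathrm{dist}\big(y,\mathrm{span}(c_i)_{i\in U}\big)^2\Big)=\det(I+A+yy^\top)=\det(I+A)\big(1+y^\top(I+A)^{-1}y\big).$$
So the expected squared distance from $y$ to the span is $y^\top(I+A)^{-1}y$.

Let $T$ consist of the devices that transmitted, the devices of the triggered constraints, and the devices of the constraints in $U$. Then $V_T$ contains $W$ and all $c_i$ with $i\in U$. Therefore
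$$\mathbb E[I-\Pi_T]\preceq\mathbb E\Sigma_\eta\preceq\mathcal E,\qquad\mathbb E|T|\le B+N(\eta)+\mathbb E\varphi(A). \tag{D.7}$$

**Step 6: The size of the subset.** On $H_*$, define
$$A_*=\sum_i\Omega_i(\Pi_{H_*}a_i)(\Pi_{H_*}a_i)^\top .$$
Its compression to $H_\eta$ is $A$, so eigenvalue interlacing gives $\varphi(A)\le\varphi(A_*)$. For every symmetric operator $\Gamma$ on $H_*$,
$$\varphi(A_*)\le\mathrm{tr}(I-\Gamma)^2+\mathrm{tr}(\Gamma A_*\Gamma). \tag{D.8}$$
To see this, sum the inequality $|v-\Gamma v|^2+\lambda|\Gamma v|^2\ge\lambda/(1+\lambda)$ over an orthonormal eigenbasis $v$ of $A_*$, with eigenvalues $\lambda$.

Choose
$$\Gamma=\frac1\eta\int_0^\eta\Sigma_t^{1/2}\,dt .$$
By (F2), $0\preceq\Sigma_t\preceq\Sigma_t^{1/2}\preceq I$. The first term of (D.8) is thus at most the time average of $\dim H_*-\mathrm{tr}\,\Sigma_t$. This quantity equals $\tau_t$ plus the number of triggers so far. By (D.4) and (D.6), its expectation is $O(d(B+1))$.

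A constraint that is live at time $\eta$ was live throughout. By (F2) and (F3),
$$|\Sigma_t^{1/2}a_i|=\sqrt{\mathrm{Var}(s_i\mid\mathcal F_t)}\le\beta_i(t)=w_i'(t).$$
Integrating gives $|\Gamma\,\Pi_{H_*}a_i|\le w_i(\eta)/\eta$. By (D.5) and (D.6),
$$\mathbb E\,\mathrm{tr}(\Gamma A_*\Gamma)\le\eta^{-2}\,\mathbb E\sum_{i\text{ live}}q(x_i)=O\big(d^4(B+1)\big).$$
Substituting into (D.7) gives $\mathbb E|T|\le C(B+1)\log^4(en)$. An independent copy of $T$ is the required schedule. ∎
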